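\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lem}{\mathcal{L}_{em}}

\title{Sharp data and evaluation complexity of training\\ diffusion-based generative models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sampling stage of a diffusion model can be analyzed for any data distribution with a finite second moment. Existing guarantees for the training stage either restrict the data or lose powers of the dimension. This paper determines the worst-case statistical cost of training up to universal constants. Let a network of any architecture, with $P$ trainable bits, be fitted by denoising score matching to $n$ samples in $\mathbb{R}^d$ using $M$ noisy inputs. Let $\Lambda\le d$ be the logarithmic range of the noise levels. Apart from approximation, optimization and sampler errors, the squared Hellinger error of the generated distribution is
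\[
\mathcal{O}\Big(\frac{P}{n}+\frac{P\,d\Lambda}{M}\Big)
\]
for every data distribution with a finite second moment. A matching lower bound holds for every training algorithm that evaluates the network at $M$ inputs, even if it chooses them adaptively. Thus the sample complexity is dimension-free, as for maximum likelihood, and $\Theta(d\Lambda)$ noise draws per sample are necessary and sufficient to attain it. Likelihood weighting with log-uniform noise levels is a minimax optimal design.
\end{abstract}

\section{Introduction}

A diffusion model \cite{song} is built in two stages. A network is trained to denoise corrupted samples, and it is then used to simulate a backward process. The experiments of Karras et al.\ \cite{edm} showed how much the outcome depends on the design of both stages.

Wang, He and Tao \cite{wht} sought a theory that treats the two stages together and can guide this design. For wide feedforward ReLU networks, they bounded the generation error by sampling errors, an optimization error, and statistical terms that they left unestimated. They also observed that their bound cannot be driven to zero.

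The statistical terms hide three basic questions. How many samples does a diffusion model need? How many noisy copies of each sample must it see? Which loss weighting and noise distribution use these resources best? This paper answers all three in the minimax sense, for arbitrary data and architectures. The contributions are the following.

\begin{itemize}
\item We prove a generalization bound for denoising score matching that holds for every weighting, noise distribution and optimizer. It requires no regularity of the data or of the score (Theorem~\ref{thm:train}).
\item We convert it into a full error bound (Theorem~\ref{thm:full}). For a network with $P$ trainable bits, the statistical error in total variation is at most $\varepsilon$ with $\mathcal{O}(P/\varepsilon^2)$ samples, without any dimension or logarithmic factor (Corollary~\ref{cor:rate}).
\item We show that, for every weighting, loss and data-independent noise distribution, this rate requires order $d\Lambda$ noise draws per sample. This holds even for networks that are affine in their parameters (Theorem~\ref{thm:design}).
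\item We prove a matching lower bound for all adaptive training algorithms (Theorem~\ref{thm:all}). This determines the minimax error and identifies an optimal design (Corollary~\ref{cor:minimax}).
\end{itemize}

Appendix~\ref{app:conc} discusses the limitations. The remaining appendices contain the proofs.

\subsection{Related works}

\textbf{Sampling.} An $L^2$-accurate score suffices for sampling under weak assumptions on the data \cite{chen23}, with a number of steps nearly linear in $d$ \cite{benton,fors}. Xun and Price \cite{xp} proved that sampling needs $\widetilde\Omega(\sqrt d)$ score queries. Our lower bounds concern training, but they borrow two devices from that work: random codebooks of exponential size, and score estimates that hide codewords with a small likelihood ratio. The sharp transitions behind these constructions are related to collapse times \cite{biroli} and critical windows \cite{lichen}.

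\textbf{Training.} Statistical guarantees go back to \cite{block}. Nearly minimax rates are known for smoothness classes \cite{oko}. Gradient training and specific architectures are analyzed in \cite{han,wht,strasman,huang}. Three works are closest to our upper bound.
\begin{itemize}
\item Gupta et al.\ \cite{gupta} treat general data. Their sample bound is polynomial in $d$ and has a higher power of $1/\varepsilon$. They also observed that one should control an outlier-robust score error, as we do.
\item Kumar, Nagaraj and Sarkar \cite{kumar} obtain nearly dimension-free bounds through a martingale decomposition along forward trajectories. They assume Lipschitz scores.
\item Chewi et al.\ \cite{ckmm} relate the denoising loss, with the noise integrated out, to the likelihood. They deduce asymptotic efficiency in parametric families.
\end{itemize}
To our knowledge, neither a dimension-free rate without regularity assumptions nor a tight bound on the number of noise draws was known.

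\textbf{Information-theoretic bounds.} The passage from an exponential inequality to a risk bound follows \cite{bc,zhang,xr}. For maximum likelihood in sequential models, this method gives rates free of the horizon \cite{fbm}. The denoising loss with finitely many independent noise draws is not a log-likelihood. The main step of our upper bound is to prove an exponential inequality for it.

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm and $\varphi_s$ for the density of $\cN(0,sI_d)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. The squared Hellinger distance is $\Hel^2(p,q)=1-\int\sqrt{pq}$. It satisfies $\TV^2\le2\Hel^2$. Unless stated otherwise, $\xi\sim\cN(0,I_d)$.

\section{Basics of the model}

\subsection{Forward and backward processes}

We work in the variance exploding setting. Let $X\sim\mu$ be the data, and let $\sigma_0>\dots>\sigma_K$ be a geometric sequence of noise levels. Put
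\[
\Lambda=2\log(\sigma_0/\sigma_K),\qquad t_j=\sigma_j^{-2},\qquad \Delta_j=t_{j+1}-t_j ,
\]
and assume $1\le\Lambda\le K$. Then $\Delta_j\sigma_j^2=\rho:=e^{\Lambda/K}-1\le2\Lambda/K$. Sums over $j$ run from $0$ to $K-1$.

The ideal denoiser is $D^*_\mu(j,y)=\E[X\mid X+\sigma_j\xi=y]$, and the score equals $(D^*_\mu(j,y)-y)/\sigma_j^2$. A \emph{network} is any jointly measurable family $(D_\theta)_{\theta\in\Theta}$ of candidate denoisers. Samples are generated by the ancestral scheme of \cite{song}:
\begin{equation}\label{eq:sampler}
y_0\sim\cN(0,\sigma_0^2I_d),\qquad
t_{j+1}\,y_{j+1}=t_j\,y_j+\Delta_jD_\theta(j,y_j)+\sqrt{\Delta_j}\,\xi_j ,
\end{equation}
where the $\xi_j$ are independent. Let $q_\theta$ be the law of $y_K$. The target $p$ is the early-stopped distribution, that is, the law of $X+\sigma_K\xi$.

\subsection{Training via denoising score matching}

Let $x_1,\dots,x_n$ be independent samples from $\mu$. For each $x_i$, draw $N$ levels $j_{ik}$ and $N$ standard Gaussian vectors $\xi_{ik}$, all independent of each other and of the data. The law of $j_{ik}$ may depend on $k$ but not on $i$. The total number of noisy inputs is $M=nN$. If fresh noise is drawn in each epoch, then $N$ is the number of epochs.

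A \emph{design} consists of the \emph{noise distribution} $\pi_j=\frac1N\sum_k\Prb(j_{ik}=j)>0$ and a \emph{weighting} $(w_j)$, normalized so that $\min_jw_j=1$. The training loss is
\begin{equation}\label{eq:loss}
\Lem(\theta)=\frac1{2nN}\sum_{i=1}^n\sum_{k=1}^N
\frac{w_j\Delta_j}{\pi_j}\,\big|D_\theta(j,x_i+\sigma_j\xi_{ik})-x_i\big|^2\Big|_{j=j_{ik}} .
\end{equation}
The choice $w\equiv1$ is the likelihood weighting of \cite{sdme,vdm}. Taking $N=K$ and $j_{ik}=k-1$ gives the objective studied in \cite{wht}.

\section{Error analysis}

\subsection{Training}

\begin{assumption}\label{as:main}
The data satisfy $\mathrm m_2^2=\E|X|^2<\infty$. The network satisfies $|D_\theta(j,y)-y|\le\sigma_jr$ for all $\theta,j,y$, where $r=\sqrt d+\sqrt{3\Lambda}$.
\end{assumption}

The second condition says that the predicted noise is not much longer than a Gaussian vector. Any architecture can be made to satisfy it by projecting its output onto the ball of radius $\sigma_jr$ around $y$. We denote this projection by $\clip$. Its effect on the score error is negligible (Lemma~\ref{lem:basic}).

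For a vector field $F$, put $\|F\|_\mu^2=\sum_j\Delta_j\E|F(j,X+\sigma_j\xi)|^2$. As in \cite{wht}, we distinguish initialization, discretization and score errors:
\[
E_I=\frac{\mathrm m_2^2+\sigma_K^2}{\sigma_0^2},\qquad
E_D=\frac{d\Lambda^2}{K},\qquad
E_S(\theta)=\|D_\theta-D^*_\mu\|_\mu^2 .
\]
Their sum is denoted by $\cE(\theta)$. The design enters through
\[
\bar w=\max_jw_j,\qquad \kappa=\max_j\,w_j\Big(1+\frac{r^2\rho}{N\pi_j}\Big).
\]

Fix a reference parameter $\theta^\circ$, for example a minimizer of $E_S$. Let $\hat\theta$ be the output of an arbitrary, possibly randomized, optimizer. Let $\mathcal I$ be the mutual information between $\hat\theta$ and the training set $(x_i,j_{ik},\xi_{ik})_{i,k}$. Define
\[
\epsilon_{\rm train}=\big(\E[\Lem(\hat\theta)-\Lem(\theta^\circ)]\big)_+,\qquad
A_\theta(x)=\sum_jw_j\Delta_j\,\E_\xi\big|(D_\theta-D_{\theta^\circ})(j,x+\sigma_j\xi)\big|^2 .
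\]
If $\hat\theta$ minimizes \eqref{eq:loss}, then $\epsilon_{\rm train}=0$. If the trainable parameters are stored in $P$ bits, meaning $|\Theta|\le2^P$, then $\mathcal I\le P$.

\begin{theorem}[Generalization]\label{thm:train}
Under Assumption~\ref{as:main}, for a fresh sample $X\sim\mu$,
\[
\E\min\{1,A_{\hat\theta}(X)\}\lesssim\epsilon_{\rm train}+\bar w\,\cE(\theta^\circ)+\frac{\kappa\,\mathcal I}{n}.
\]
\end{theorem}

\textbf{Main steps of the proof.} At a single noise level, the regression noise $X-D^*_\mu$ can have conditional variance of order $d\sigma_j^2$ in one direction. An analysis that treats the levels separately therefore loses a factor $d$. We first average over the noise and couple all levels along one Brownian path. The integrated regression noise is then a difference of two Brownian motions, which gives an exponential inequality free of $d$. The dimension appears only in the fluctuation of the noise draws given the data, where it is divided by $N$. The details are in Appendix~\ref{app:train}.

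\subsection{Sampling}

Theorem~\ref{thm:train} controls only a truncated error. This is enough for generation.

\begin{theorem}\label{thm:sample}
Under Assumption~\ref{as:main}, for every $\theta$,
\[
\Hel^2(p,q_\theta)\lesssim\cE(\theta^\circ)+\E\min\{1,A_\theta(X)\}.
\]
In particular, taking $\theta^\circ=\theta$ gives $\Hel^2(p,q_\theta)\lesssim\cE(\theta)$.
\end{theorem}

\subsection{Full error analysis}

Combining the two theorems gives the main upper bound.

\begin{theorem}\label{thm:full}
Under Assumption~\ref{as:main}, for every design, every optimizer and every $\theta^\circ$,
\[
\E\,\Hel^2(p,q_{\hat\theta})\lesssim
\bar w\big(E_I+E_D+E_S(\theta^\circ)\big)+\epsilon_{\rm train}+\frac{\kappa\,\mathcal I}{n}.
\]
\end{theorem}

If $w\equiv1$ and $\pi$ is uniform, then $\kappa\le1+2r^2\Lambda/N$. Since $r^2\le4(d+\Lambda)$, we obtain the following.

\begin{corollary}[Likelihood weighting with log-uniform noise]\label{cor:rate}
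Suppose also that $w\equiv1$, $\pi_j=1/K$, $|\Theta|\le2^P$ and $\Lambda\le d$. Then
\[
\E\,\Hel^2(p,q_{\hat\theta})\lesssim
E_I+E_D+E_S(\theta^\circ)+\epsilon_{\rm train}+\frac Pn+\frac{P\,d\Lambda}{M}.
\]
If $\Lambda>d$, the same bound holds with $\Lambda^2$ in place of $d\Lambda$ in the last term.
\end{corollary}

The last two terms do not depend on the number $K$ of sampling steps, on the scale of the data, or on any Lipschitz constant. The corollary applies to U-Nets and transformers as it does to feedforward networks.

\begin{remark}[When the bound vanishes]
In \cite{wht}, the optimization error is the training loss itself, and making it small means fitting the noise. Here it is measured relative to $\theta^\circ$. All terms can therefore be small at once whenever some network with $P\ll n$ bits has a small score error.
\end{remark}

\begin{remark}[Bounds without a parameter count]
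Consider noisy gradient descent $\theta_{s+1}=\theta_s-h\nabla\Lem(\theta_s)+\sqrt{2h/\beta}\,\zeta_s$, with standard Gaussian $\zeta_s$ and a data-independent start. Comparing it with the driftless random walk by the chain rule for KL divergence, in the spirit of \cite{pjl}, gives $\mathcal I\le\frac{\beta h}4\sum_s\E|\nabla\Lem(\theta_s)|^2$. Theorem~\ref{thm:full} then applies to networks of any size.
\end{remark}

\section{Consequences for the design space}

We now show that no other design improves Corollary~\ref{cor:rate} in the worst case.

A \emph{training algorithm with budget $(n,M)$} receives $n$ samples from $\mu$ and accesses the network at $M$ inputs $(j,y)$. For each input it is told the entire function $\theta\mapsto D_\theta(j,y)$. It may use unlimited computation, and it outputs some $\hat\theta\in\Theta$. Minimizing \eqref{eq:loss} is one such algorithm.

The next assumption makes the sampler's own errors negligible, so that the lower bounds are caused by training. Here $\delta_0>0$ is a sufficiently small universal constant.

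\begin{assumption}[With parameter $0<\delta\le\delta_0$]\label{as:lb}
Units are chosen so that $\sigma_0\sigma_K=1$. Moreover $d\ge300$, $1\le P\le n$, and
\[
de^{-\Lambda/2}+d\Lambda^2/K\le\delta^2/n .
\]
\end{assumption}

\subsection{A lower bound for every weighting and noise distribution}

Call a training algorithm \emph{oblivious} if its inputs are $(j_k,\,x_{i_k}+\sigma_{j_k}\xi_k)$ for $k\le M$, where the list $(i_k,j_k,\xi_k)_{k\le M}$ is independent of the data and of the network. The joint law of this list is arbitrary. So are the loss, the weighting and the optimizer.

\begin{theorem}\label{thm:design}
There is a universal $c_0>0$ with the following property. Under Assumption~\ref{as:lb}, put
\[
\gamma^2=c_0\min\Big\{\delta,\ \frac Pn+\frac{P\,d\Lambda}{M\log(1/\delta)}\Big\}.
\]
For every oblivious training algorithm with budget $(n,M)$, there are a data law with $\mathrm m_2^2\lesssim d$ and a network
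\[
D_\theta=\clip\Big(F_0+\sum_{b=1}^P\theta_bF_b\Big),\qquad\theta\in\{\pm1\}^P,
\]
such that $\min_\theta\cE(\theta)\lesssim\delta\gamma^2$ and yet $\E\,\TV(p,q_{\hat\theta})\gtrsim\gamma$.
\end{theorem}

In this example, the parameters set the relative weights of groups of modes, and each $D_\theta$ accurately denoises the corresponding mixture. The weight of a mode matters to the denoiser only while that mode is plausible but not yet certain. For the mode that produced a given sample, this happens in about one noise draw out of $d\Lambda$. The other draws are useless for estimating the weights.

\subsection{A lower bound for every training algorithm}

One might hope to do better with learned noise distributions, by mining hard examples, or by running the sampler during training. In Hellinger distance, none of these improves the worst case.

Call a network \emph{well specified} if $D_\theta=\clip D^*_\mu$ for some $\theta$.

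\begin{theorem}\label{thm:all}
Let Assumption~\ref{as:lb} hold with $\delta=\delta_0$. Consider any training algorithm with budget $(n,M)$, whose inputs may be chosen adaptively. There are a data law with $\mathrm m_2^2\lesssim d$ and a well-specified network with $\Theta=\{\pm1\}^P$, satisfying Assumption~\ref{as:main}, such that
\[
\E\,\Hel^2(p,q_{\hat\theta})\gtrsim\min\Big\{1,\ \frac Pn+\frac{P\,d\Lambda}{M}\Big\}.
\]
\end{theorem}

\subsection{Choice of weighting, noise distribution and number of draws}

\begin{corollary}[Minimax error of training]\label{cor:minimax}
Let Assumption~\ref{as:lb} hold with $\delta=\delta_0$, and let $\Lambda\le d$. Consider all data laws with $\mathrm m_2^2\le Cd$, for a large universal $C$. Consider all well-specified networks with $|\Theta|\le2^P$ that satisfy Assumption~\ref{as:main}. Then
\[
\inf_{\text{algorithms with budget }(n,M)}\ \ \sup_{\text{data, network}}\ \E\,\Hel^2(p,q_{\hat\theta})
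\asymp\min\Big\{1,\ \frac Pn+\frac{P\,d\Lambda}{M}\Big\}.
\]
The rate is attained by minimizing \eqref{eq:loss} with $w\equiv1$ and uniform $\pi$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:all}. For the upper bound, use $n'=\min\{n,M\}$ samples and $N=\lfloor M/n'\rfloor$ in Corollary~\ref{cor:rate}. Assumption~\ref{as:lb} and Lemma~\ref{lem:basic} give $\min_\theta\cE(\theta)\lesssim1/n$.
\end{proof}

\textbf{Number of draws.} The two terms balance at $N\asymp d\Lambda$. Below this value, doubling the number of draws per sample reduces the worst-case error as much as doubling the data set at fixed $N$. Above it, only new data improve the rate.

\textbf{Weighting and noise distribution.} The design $w\equiv1$, $\pi_j=1/K$ minimizes $\kappa$, and no design beats it by more than a constant in the worst case. Any larger benefit of the bell-shaped designs in \cite{edm,wht} must therefore come from optimization, from the structure of particular data or networks, or from a different error metric. A preferred noise distribution can still be used safely. Mixing it equally with the uniform one, and keeping $w\equiv1$, at most doubles the optimal $\kappa$.

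\appendix

\section{Conclusions and limitations}\label{app:conc}

\textbf{Conclusions.} In the worst case, denoising score matching needs no more data than maximum likelihood, up to a constant factor. The dimension enters through the number of noisy inputs, and no training design removes it.

\textbf{Limitations.} We do not bound the approximation error or the optimization error of any particular architecture. Both are inputs to Theorem~\ref{thm:full}. That theorem is uninformative in the interpolating regime of \cite{wht}, where $\mathcal I$ is large. The guarantees are in Hellinger and total variation distance, not in KL divergence. The lower bounds treat the network as a black box, require the output to be a member of the given network family, and use networks whose frozen part is exponentially large. For adaptive algorithms, sharpness is proved only in Hellinger distance.

\section{Proofs for sampling}\label{app:sample}

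We use the stochastic localization form of the backward process \cite{montanari}. Let $B$ be a Brownian motion independent of $X$. For $0\le t\le t_K$, put
\[
Y_t=tX+B_t,\qquad \hat X_t=\E[X\mid Y_s,\ s\le t]=\E[X\mid Y_t].
\]
Given $X=x$, the vector $Y_{t_j}/t_j$ has the law of $x+\sigma_j\xi$. The process $\hat X$ is a martingale, and $\hat X_{t_j}=D^*_\mu(j,Y_{t_j}/t_j)$. Unmarked time integrals are over $[0,t_K]$.

We need two standard facts from filtering \cite[Chapter 7]{ls}.
\begin{itemize}
\item The innovation $W_t=Y_t-\int_0^t\hat X_s\,ds$ is a Brownian motion in the filtration of $Y$.
\item The law of $Y$ is equivalent to Wiener measure, with density $\exp(\int\ip{\hat X}{dY}-\frac12\int|\hat X|^2dt)$.
\end{itemize}

Set $D^\theta_t=D_\theta(j,Y_{t_j}/t_j)$ on $[t_j,t_{j+1})$, and $D^\theta_t=0$ for $t<t_0$. The solution of $dY=D^\theta dt+dB$, evaluated at $t_j$ and divided by $t_j$, is the sampler \eqref{eq:sampler}. Its path law has density $\exp(\int\ip{D^\theta}{dY}-\frac12\int|D^\theta|^2dt)$ with respect to Wiener measure.

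\begin{lemma}\label{lem:basic}
\emph{(i)} $\E\int|D^\theta_t-\hat X_t|^2dt\lesssim\cE(\theta)$.

\emph{(ii)} $\sum_j\Delta_j\sigma_j^2\,\E(|\xi|-r)_+^2\lesssim e^{-\Lambda}\le E_I$.

\emph{(iii)} For every $F$, $\|\clip F-D^*_\mu\|_\mu^2\lesssim\|F-D^*_\mu\|_\mu^2+e^{-\Lambda}$.
\end{lemma}

\begin{proof}
(i) The interval $[0,t_0]$ contributes at most $t_0\mathrm m_2^2$. Let $e_j=\E|X-\hat X_{t_j}|^2\le d/t_j$. By orthogonality of martingale increments, the remaining intervals contribute at most $E_S(\theta)+\sum_j\Delta_j(e_j-e_{j+1})$. Since $\Delta_j=\rho t_j$, summation by parts bounds the last sum by
\[
\rho\Big(t_0e_0+\sum_{j\ge1}(t_j-t_{j-1})e_j\Big)\le\rho d(1+\Lambda)\lesssim E_D .
\]

(ii) Gaussian concentration gives $\Prb(|\xi|>r+s)\le e^{-3\Lambda/2}e^{-s^2/2}$ for $s\ge0$. Hence $\E(|\xi|-r)_+^2\le2e^{-3\Lambda/2}$. Also $\sum_j\Delta_j\sigma_j^2\le2\Lambda$.

(iii) The projection is $1$-Lipschitz. At $y=X+\sigma_j\xi$ we have $|\clip D^*_\mu-D^*_\mu|=\sigma_j(|\E[\xi\mid y]|-r)_+$. Apply Jensen's inequality and (ii).
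\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
We use a stopping argument from the theory of Hellinger processes \cite{js}. Put
\[
u=D^\theta-\hat X,\qquad V=\int|u|^2dt,\qquad \epsilon=\E\min\{1,V\}.
\]
The density of the sampler's path law with respect to the law of $Y$ is $Z=\exp(\int\ip u{dW}-V/2)$. Let $Z'$ be this exponential stopped when $\int_0^t|u|^2ds$ reaches $1$. Then $\E Z'=1$, and $Z'=Z$ on $\{V<1\}$. By Jensen's inequality, $1-\E\sqrt{Z'}\le\epsilon/4$.

We have $\sqrt{Z'}\le\frac32+\frac12(\sqrt{Z'}-1)^2$ and $\E(\sqrt{Z'}-1)^2=2(1-\E\sqrt{Z'})$. By data processing,
\[
\Hel^2(p,q_\theta)\le1-\E\sqrt Z
\le1-\E\sqrt{Z'}+\E\big[\sqrt{Z'};V\ge1\big]
\le\tfrac12\epsilon+\tfrac32\Prb(V\ge1)\le2\epsilon .
\]
Finally, $V\le2\int|D^\theta-D^{\theta^\circ}|^2dt+2\int|D^{\theta^\circ}-\hat X|^2dt$. Given $X$, the first integral has mean at most $A_\theta(X)$, because $w_j\ge1$. Concavity of $\min\{1,\cdot\}$ and Lemma~\ref{lem:basic}(i) finish the proof.
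\end{proof}

\section{Proofs for training}\label{app:train}

Fix $\theta$, and put $v=D_\theta-D_{\theta^\circ}$ and $\lambda=1/(144\kappa)$. With the networks evaluated at $(j,x+\sigma_j\xi)$, define
\[
C_\theta(x)=\sum_jw_j\Delta_j\,\E_\xi\ip{v}{x-D_{\theta^\circ}},\qquad
G(x)=\E\Big[\int|D^{\theta^\circ}_t-\hat X_t|^2dt\ \Big|\ X=x\Big].
\]
The first lemma controls the randomness of the data. It does not involve the dimension.

\begin{lemma}\label{lem:data}
$\E\exp\big(\lambda[C_\theta(X)-\tfrac18A_\theta(X)-4\bar wG(X)]\big)\le1$.
\end{lemma}

\begin{proof}
Let $v_t=D^\theta_t-D^{\theta^\circ}_t$. Let $w_t=w_j$ on $[t_j,t_{j+1})$ and $w_t=1$ for $t<t_0$. The process $wv$ is bounded and adapted to the filtration of $Y$, hence also to that of $(X,B)$. Therefore both
\[
\exp\Big(2\lambda\!\int\!\ip{wv}{dW}-2\lambda^2\!\int\! w^2|v|^2dt\Big)
\quad\text{and}\quad
\exp\Big(-2\lambda\!\int\!\ip{wv}{dB}-2\lambda^2\!\int\! w^2|v|^2dt\Big)
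\]
have mean one. Since $dW-dB=(X-\hat X_t)\,dt$, the Cauchy--Schwarz inequality gives
\[
\E\exp\Big(\lambda\int w\ip{v}{X-\hat X}\,dt-2\lambda^2\int w^2|v|^2dt\Big)\le1 .
\]
We have $2\lambda\bar w\le\frac1{16}$ and $\ip v{\hat X-D^{\theta^\circ}}\le\frac1{16}|v|^2+4|\hat X-D^{\theta^\circ}|^2$. Hence
\[
\E\exp\Big(\lambda\int\Big[w\ip v{X-D^{\theta^\circ}}-\tfrac18w|v|^2-4\bar w|\hat X-D^{\theta^\circ}|^2\Big]dt\Big)\le1 .
\]
Apply Jensen's inequality conditionally on $X$.
\end{proof}

The second lemma controls the noise draws. For a sample $x$ and one draw $(j,\xi)$, put $\beta=w_j\Delta_j/\pi_j$ and
\[
\zeta=\beta\big(\tfrac12|v|^2-\ip v{x-D_{\theta^\circ}}\big),\qquad
T=8\beta\sigma_j^2(|\xi|-r)_+^2 .
\]
A bar denotes the average over the $N$ draws attached to $x$. Thus $\Lem(\theta)-\Lem(\theta^\circ)$ is the average of $\bar\zeta$ over the $n$ samples. The variable $\bar T$ depends on neither $\theta$ nor $x$, and $\E\bar T\lesssim\bar wE_I$ by Lemma~\ref{lem:basic}(ii).

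\begin{lemma}\label{lem:noise}
$\E\big[e^{-\lambda(\bar\zeta+\bar T)}\mid x\big]\le\exp\big(\lambda[C_\theta(x)-\tfrac38A_\theta(x)+\E\bar T]\big)$.
\end{lemma}

\begin{proof}
Let $y=x+\sigma_j\xi$, and let $\xi'$ be the projection of $\xi$ onto the ball of radius $r$. Put $e'=y-\sigma_j\xi'-D_{\theta^\circ}$. By Assumption~\ref{as:main}, $|v|$ and $|e'|$ are at most $2\sigma_jr$. Since $|x-D_{\theta^\circ}-e'|=\sigma_j(|\xi|-r)_+$,
\[
\beta\,|\ip v{x-D_{\theta^\circ}-e'}|\le\tfrac1{32}\beta|v|^2+T .
\]
So $U=\beta(\frac{15}{32}|v|^2-\ip v{e'})$ satisfies
\[
\zeta+T\ \ge\ U\ \ge\ \beta\big(\tfrac7{16}|v|^2-\ip v{x-D_{\theta^\circ}}\big)-T .
\]
In particular, $\E[\bar U\mid x]\ge\frac7{16}A_\theta(x)-C_\theta(x)-\E\bar T$.

Next, $|U|\le3\beta\sigma_jr|v|$ and $\beta\sigma_j^2r^2\le N\kappa$. It follows that $|U|\le6N\kappa$ and $U^2\le9N\kappa\,\beta|v|^2$. Apply the inequality $e^{-s}\le1-s+s^2$, valid for $|s|\le1$, to $s=\lambda U/N$. Multiplying over the $N$ independent draws gives
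\[
\log\E\big[e^{-\lambda\bar U}\mid x\big]\le-\lambda\E[\bar U\mid x]+9\lambda^2\kappa A_\theta(x).
\]
The claim follows because $9\lambda\kappa=1/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:train}]
Put $R=\bar T+\E\bar T+4\bar wG(X)$. This variable does not depend on $\theta$, and $\E R\lesssim\bar w\,\cE(\theta^\circ)$ by Lemma~\ref{lem:basic}. Lemmas~\ref{lem:data} and~\ref{lem:noise} give
\[
\E\exp\big(\lambda[\tfrac14A_\theta(X)-\bar\zeta-R]\big)\le1 .
\]
Let $\Psi(\theta)=-\log\E e^{-\lambda A_\theta(X)/4}$. By Cauchy--Schwarz, $\E e^{-\lambda(\bar\zeta+R)/2}\le e^{-\Psi(\theta)/2}$. The samples are independent, so for each fixed $\theta$,
\[
\E\exp\Big(\frac n2\Big[\Psi(\theta)-\lambda\big(\Lem(\theta)-\Lem(\theta^\circ)\big)-\frac\lambda n\sum_iR_i\Big]\Big)\le1 .
\]
Apply the Donsker--Varadhan inequality to the joint law of $\hat\theta$ and the training set, against the product of its marginals. It shows that the exponent has mean at most $\mathcal I$ at $\theta=\hat\theta$. Hence
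\[
\E\Psi(\hat\theta)\le\lambda(\epsilon_{\rm train}+\E R)+2\mathcal I/n .
\]
Finally, $\min\{1,a\}\le\frac8\lambda(1-e^{-\lambda a/4})$ for all $a\ge0$. Therefore $\E_X\min\{1,A_\theta(X)\}\le8\Psi(\theta)/\lambda$, and the theorem follows.
\end{proof}

\section{Proofs of the lower bounds}

\subsection{Codebooks of many sizes}

Let $L=\lceil d\Lambda/20\rceil$. A \emph{codebook of mass $\alpha$} contains, for each level $l\in\{L+1,\dots,2L\}$, a set of $2^l$ independent $\cN(0,I_d)$ codewords. Each codeword $c$ of level $l$ has weight $\nu_c=\alpha2^{-l}/L$. Define its weighted likelihood ratio
\[
a_c=a_c(j,y)=\nu_c\,\frac{\varphi_{\sigma_j^2}(y-c)}{\varphi_{1+\sigma_j^2}(y)} .
\]
For fixed $(j,y)$, we have $\E a_c=\nu_c$.

Write $\E_{\rm post}$ for expectation under the posterior given $(j,y)$ when the prior is $\cN(0,I_d)$. This posterior has mean $g=g(j,y)=y/(1+\sigma_j^2)$ and covariance at most $\sigma_j^2I_d$. For $f\ge0$, put $[f]=\sup_{s>0}\sum_{l\in\mathbb Z}f(2^ls)$.

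\begin{lemma}\label{lem:count}
For every $(j,y)$ and all $f,h\ge0$,
\[
\E\sum_ca_cf(a_c)h(c)\le\frac\alpha L\,[f]\;\E_{\rm post}h .
\]
\end{lemma}

\begin{proof}
The ratio $s(c)=a_c/\nu_c$ is the density of the posterior with respect to the prior. So level $l$ contributes $\frac\alpha L\E_{\rm post}[f(\alpha2^{-l}s(c)/L)\,h(c)]$. Sum over $l$.
\end{proof}

We will often use Lemma~\ref{lem:count} together with
\begin{equation}\label{eq:sum}
\sum_j\Delta_j\,d\sigma_j^2\le2d\Lambda\lesssim L .
\end{equation}

Assumption~\ref{as:lb} implies that $\Lambda$ exceeds any given constant when $\delta_0$ is small. It also gives
\begin{equation}\label{eq:small}
n,\ P,\ d,\ \Lambda,\ 1/\delta\le e^{\Lambda/2},\qquad 2^{-L}\le e^{-10\Lambda},\qquad e^{-\Lambda}\le\delta^2/n ,
\end{equation}
and $E_I+E_D\lesssim(1+\mathrm m_2^2/d)\,\delta^2/n$.

Since $\sigma_K^2=e^{-\Lambda/2}$, a ball of radius $\sigma_Kr$ has measure at most $(e\sigma_K^2r^2/d)^{d/2}\le e^{-d\Lambda/5}$ under $\cN(0,sI_d)$, for any $s\ge1$. Together, $P$ codebooks have at most $P2^{2L+1}$ codewords, and
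\begin{equation}\label{eq:ball}
P\,2^{2L+1}e^{-d\Lambda/5}\le e^{-\Lambda}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:design}}

We construct a random instance and fix it at the end. Note that $\gamma^2\le\delta$ and $\delta^2/n\lesssim\delta\gamma^2$.

\textbf{Step 1: The instance.} Take one codebook of mass $1/2$. Within each level, match the codewords in pairs by their indices. Give each pair an independent uniform \emph{label} $(b,s)\in\{1,\dots,P\}\times\{\pm1\}$. Put $\eta_c(\theta)=s\theta_b$ for the first member of the pair and $\eta_c(\theta)=-s\theta_b$ for the second. Define the probability measures
\[
\mu_\theta=\tfrac12\cN(0,I_d)+\sum_c\nu_c\big(1+\gamma\eta_c(\theta)\big)\,\mathrm{Dirac}_c .
\]
Let $\mu_0$ be the same measure with $\gamma=0$. Then $\mu_\theta\le\frac32\mu_0$. Let $p_\theta=\mu_\theta*\cN(0,\sigma_K^2I_d)$. The data law is $\mu_{\theta^*}$, with $\theta^*$ uniform.

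Under $\mu_0$, the posterior probability of $c$ is $\omega_c=a_c/Z$, where $Z=\frac12+\sum_ca_c$. Put $F_0=D^*_{\mu_0}$ and $v_c=\omega_c(c-F_0)$. By Bayes' rule,
\begin{equation}\label{eq:bayes}
D^*_{\mu_\theta}=F_0+\frac{\gamma\sum_c\eta_c(\theta)v_c}{1+\gamma\sum_c\eta_c(\theta)\omega_c}.
\end{equation}
Call $c$ \emph{active} at $(j,y)$ if $\delta\le a_c\le1/\delta$. Let $U_\theta$ and $U'_\theta$ be the sums of $\eta_c(\theta)v_c$ over the active and the inactive codewords, respectively. The network is
\[
D_\theta=\clip(F_0+\gamma U_\theta).
\]
It has the required form because $U_\theta$ is linear in $\theta$.

\textbf{Step 2: Every $D_\theta$ is accurate for $\mu_\theta$.} By \eqref{eq:bayes},
\begin{equation}\label{eq:err}
|D^*_{\mu_\theta}-F_0-\gamma U_\theta|\le2\gamma|U'_\theta|+2\gamma^2|U_\theta| .
\end{equation}
The noisy density of $\mu_0$ at level $j$ is $Z\varphi_{1+\sigma_j^2}$. Jensen's inequality under the posterior of $\mu_0$ gives
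\[
Z|v_c|^2\le\frac{a_c^2}{Z^2}\Big[\tfrac12\E_{\rm post}|c-\cdot\,|^2+\sum_{c'\ne c}a_{c'}|c-c'|^2\Big].
\]
Here $a_c^2/Z^2\le a_cf(a_c)$ with $f(a)=\min\{4a,1/a\}$. Averaged over the other codewords, the bracket is at most $|c-g|^2+d\sigma_j^2$. We have $[f]\le8$, and $[f\one_{\{a\notin[\delta,1/\delta]\}}]\le10\delta$. Lemma~\ref{lem:count} and \eqref{eq:sum} therefore give
\begin{equation}\label{eq:diag}
\E\sum_c\|v_c\one_{\rm active}\|_{\mu_0}^2\lesssim1,\qquad
\E\sum_c\|v_c\one_{\rm inactive}\|_{\mu_0}^2\lesssim\delta .
\end{equation}

We now obtain bounds that are uniform in $\theta$. Let $(u_c)$ be either of the two families in \eqref{eq:diag}, restricted to the first members of the pairs. The second members are handled in the same way. Let $\Gamma$ be the Gram matrix of $(u_c)$ for $\|\cdot\|_{\mu_0}$. Put $S_b=\sum_{c:\,b_c=b}s_cu_c$, where $(b_c,s_c)$ is the label of $c$. The $u_c$ do not depend on the labels, so averaging over the labels gives
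\[
\E\max_\theta\Big\|\sum_b\theta_bS_b\Big\|_{\mu_0}^2
\le\sum_b\E\|S_b\|_{\mu_0}^2+\sum_{b\ne b'}\E|\ip{S_b}{S_{b'}}_{\mu_0}|
\le\sum_c\|u_c\|_{\mu_0}^2+P\|\Gamma\|_F .
\]

To bound $\|\Gamma\|_F$, let $Q(x)=\sum_j\Delta_j\E_\xi|x-F_0(j,x+\sigma_j\xi)|^2$. Since $\sum_c\omega_c\le1$, Cauchy--Schwarz gives
\[
\Big\|\sum_cz_cu_c\Big\|_{\mu_0}^2\le\sum_cz_c^2\,\nu_cQ(c)\qquad\text{for all real }(z_c).
\]
Thus $0\preceq\Gamma\preceq\operatorname{diag}(\nu_cQ(c))$, and $\|\Gamma\|_F^2\le2^{-L}\E_{\mu_0}Q^2$. Under $\mu_0$, the vector $X-F_0=\sigma_j(\E[\xi\mid y]-\xi)$ has $L^4$ norm $\lesssim\sigma_j\sqrt d$. Minkowski's inequality then gives $\E_{\mu_0}Q^2\lesssim(d\Lambda)^2$. By \eqref{eq:small}, $P\|\Gamma\|_F\lesssim e^{-\Lambda}$.

Combining this with \eqref{eq:err}, \eqref{eq:diag} and Lemma~\ref{lem:basic}(iii), we obtain
\begin{equation}\label{eq:acc}
\E\max_\theta\|D_\theta-D^*_{\mu_\theta}\|_{\mu_\theta}^2\lesssim\gamma^2\delta+\gamma^4+e^{-\Lambda}\lesssim\delta\gamma^2 .
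\end{equation}

\textbf{Step 3: Different parameters generate different laws.} At the final noise level, decode $y$ as $c$ if $c$ is the only codeword within distance $\sigma_Kr$. Otherwise decode it as the Gaussian component. By \eqref{eq:ball}, the error probability under $\mu_0$ has mean at most $2e^{-\Lambda}$.

Let $\nu(b)$ be the total weight of the codewords whose label has first entry $b$. A variance computation gives
\[
\E\sum_b\Big|\nu(b)-\frac1{2P}\Big|\le\sqrt{P2^{-L}}\le e^{-\Lambda}.
\]
Also, the second moment of $\mu_0$ has mean $d$. By Markov's inequality, there is a set $\mathcal G$ of labelled codebooks, of probability at least $0.9$, on which these three quantities and the maximum in \eqref{eq:acc} are at most $40$ times their means.

On $\mathcal G$, the error $\cE(\theta)$ computed for the data law $\mu_\theta$ is $\lesssim\delta\gamma^2$ for every $\theta$. Theorem~\ref{thm:sample} gives $\TV(p_\theta,q_\theta)\lesssim\sqrt\delta\,\gamma$. The mixture weights of $\mu_\theta$ and $\mu_{\theta^*}$ are at total variation distance $\gamma\sum_{b:\,\theta_b\ne\theta_b^*}\nu(b)$. Applying the decoder, we find that on $\mathcal G$, for all $\theta$ and $\theta^*$,
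\begin{equation}\label{eq:sep}
\TV(p_{\theta^*},q_\theta)\ge\frac\gamma{2P}\,\#\{b:\theta_b\ne\theta^*_b\}-\mathcal O(\sqrt\delta\,\gamma).
\end{equation}

\textbf{Step 4: The algorithm learns little about $\theta^*$.} Call a pair \emph{revealed} if one of its members is active at one of the $M$ inputs. Give the algorithm the unlabelled codebook with its pairing, and the labels of all revealed pairs. This information determines every answer that it receives.

A sample from the discrete part of $\mu_{\theta^*}$ can be generated in three steps. Choose a pair according to its weight. Draw an independent sign $z_i$ with mean $\gamma$. Take the member $c$ with $\eta_c(\theta^*)=z_i$. If the pair has label $(b,s)$, the member taken is indicated by the sign $e_i=z_is\theta^*_b$.

The chosen pairs are distinct with probability at least $1-n^22^{-L}\ge0.99$. Condition on such a choice. The signs $s$ of these pairs are independent and uniform. Hence the $e_i$ are uniform and independent of $\theta^*$, of the $z_i$, of all indices $b$, and of the signs of the other pairs. The data and the set of revealed pairs are therefore also independent of those variables.

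If the pair of sample $i$ is revealed, the algorithm learns $b$ and $e_is=z_i\theta^*_b$. It learns nothing else about $\theta^*$. So it observes $n_*$ independent noisy copies of uniformly chosen coordinates of $\theta^*$, where $n_*$ is the number of samples whose pair is revealed. For one copy, the KL divergence between the two values of the coordinate is at most $3\gamma^2$. Pinsker's and Jensen's inequalities give, conditionally on distinctness,
\begin{equation}\label{eq:assouad}
\Prb(\hat\theta_b\ne\theta^*_b)\ge\tfrac12-\gamma\sqrt{\E n_*/P}.
\end{equation}

It remains to bound $\E n_*$. On the event of distinctness, the data and the unlabelled codebook are distributed as if the data came from $\mu_0$. There are two ways for input $k$ to reveal a sampled pair.
\begin{itemize}
\item The sample $x_{i_k}$ is itself active at this input. Its level is uniform and independent of its value and of the input. At most $2\log_2(1/\delta)+1$ of the $L$ levels make it active.
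\item Another member of a sampled pair is active. There are at most $2n$ such codewords, and each is independent of the input. By Markov's inequality, each is active with probability at most $2^{-L}/\delta$.
\end{itemize}
Using \eqref{eq:small}, we conclude that $\E n_*\lesssim\min\{n,\,M\log(1/\delta)/L\}$.

For $c_0$ small, \eqref{eq:assouad} shows that the expected fraction of wrong coordinates is at least $1/3$. Since $\Prb(\mathcal G)\ge0.9$, there are a labelled codebook in $\mathcal G$ and a value of $\theta^*$ for which this expected fraction is at least $1/5$. For that instance, \eqref{eq:sep} proves the theorem when $\delta_0$ is small.\qed

\subsection{Proof of Theorem~\ref{thm:all}}

\textbf{Step 1: The term $P/n$.} Repeat the previous proof with $D_\theta=\clip D^*_{\mu_\theta}$ and $\gamma^2=c_0\min\{\delta,P/n\}$. This network is well specified, and \eqref{eq:acc} follows from Lemma~\ref{lem:basic}(iii). Reveal all the labels. Evaluations of the network then give no further information, and $n_*\le n$. We obtain $\E\,\TV\gtrsim\gamma$, and hence $\E\,\Hel^2\gtrsim P/n$.

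It remains to treat the case $L/M\ge1/n$. Put
\[
\alpha=\delta\min\Big\{1,\frac{PL}{12M}\Big\},\qquad\text{so that}\qquad \alpha\le\delta,\quad \delta^2/n\le12\,\alpha\delta .
\]
We will show that $\E\,\Hel^2\gtrsim\alpha$.

\textbf{Step 2: The instance.} The data law is $\cN=\cN(0,I_d)$, whose ideal denoiser is $g$. Take independent codebooks $\mathcal C_1,\dots,\mathcal C_P$, each of mass $\alpha/P$, and an independent uniform $\tau\in\{\pm1\}^P$.

Call $c$ \emph{visible} at $(j,y)$ if $a_c\ge\delta$. For $S\subseteq\{1,\dots,P\}$, let the following sums run over $c\in\bigcup_{b\in S}\mathcal C_b$:
\[
a=\sum_{\rm visible}a_c,\qquad V=\sum_{\rm visible}a_c(c-g),\qquad
\mu_S=\frac{\cN+\sum_c\nu_c\,\mathrm{Dirac}_c}{1+\alpha|S|/P}.
\]
Let $a'$ and $V'$ be the corresponding sums over the invisible codewords. Put
\[
F_S=g+\frac V{1+a},\qquad D_\theta=\clip F_{S(\theta)},\qquad S(\theta)=\{b:\theta_b\ne\tau_b\}.
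\]
The network is well specified, since $D_\tau=\clip g$. Each wrong coordinate of $\theta$ switches on a codebook of spurious modes.

\textbf{Step 3: Many coordinates are wrong.} Apply Lemma~\ref{lem:count} with $f(s)=\one_{\{s\ge\delta\}}/s$. At any fixed input, $\mathcal C_b$ has a visible codeword with probability at most $2\alpha/(\delta PL)$.

Run the algorithm, with the same data and internal randomness, on the network from which $\mathcal C_b$ has been deleted. This run is independent of $(\mathcal C_b,\tau_b)$. It coincides with the real run unless $\mathcal C_b$ has a visible codeword at one of its $M$ inputs. That happens with probability at most $2\alpha M/(\delta PL)\le1/6$. Hence $\Prb(\hat\theta_b=\tau_b)\le2/3$, and
\begin{equation}\label{eq:wrong}
\E|S(\hat\theta)|\ge P/3 .
\end{equation}

\textbf{Step 4: $F_S$ is accurate for $\mu_S$.} We claim that
\begin{equation}\label{eq:trap}
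\E\max_S\|F_S-D^*_{\mu_S}\|_{\mu_S}^2\lesssim\alpha\delta .
\end{equation}
Let $Z=1+a+a'$. Then $D^*_{\mu_S}=g+(V+V')/Z$, and the noisy density of $\mu_S$ is at most $Z\varphi_{1+\sigma_j^2}$. By Cauchy--Schwarz,
\[
Z\,|F_S-D^*_{\mu_S}|^2\le2|V'|^2+\frac{2a'^2|V|^2}{(1+a)^3}
\le2|V'|^2+2a'^2\sum_{\rm visible}\frac{a_c|c-g|^2}{(1+a_c)^2}.
\]

The last term is largest when $S=\{1,\dots,P\}$. For a visible $c$, the sum $a'$ involves only the other codewords, and its second moment is at most $\alpha^2+\alpha\delta\le2\delta^2$. Apply Lemma~\ref{lem:count} with $f(s)=\one_{\{s\ge\delta\}}/(1+s)^2$, and then \eqref{eq:sum}. The last term contributes $\mathcal O(\alpha\delta^2\log(1/\delta))=\mathcal O(\alpha\delta)$ to \eqref{eq:trap}.

It remains to bound $\E\max_S\|V'\|_{\cN}^2$. Put $u_c=a_c\one_{\{a_c<\delta\}}(c-g)$. Write $\sum_{c\in\mathcal C_b}u_c=\bar V+V_b$, where $\bar V$ is the mean over the codebook. The $V_b$ are independent and centered, and
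\[
\max_S\|V'\|_{\cN}^2\le2\|P\bar V\|_{\cN}^2+2\sum_b\|V_b\|_{\cN}^2+2\sum_{b\ne b'}|\ip{V_b}{V_{b'}}_{\cN}| .
\]
We treat the three terms in turn.

\emph{The mean.} We have $P\bar V=\alpha\,\E_{\rm post}[(c-g)\Phi(c)]$, where $\Phi(c)$ is the fraction of levels at which a codeword located at $c$ would be invisible. Hence $|P\bar V|^2\le\alpha^2\sigma_j^2\operatorname{Var}_{\rm post}\Phi$.

Put $\xi=(y-c)/\sigma_j$. For fixed $(j,y)$, the ratio $a_c/\nu_c$ is proportional to $e^{-|\xi|^2/2}$. So $\Phi$ differs from its value at $|\xi|^2=d$ by at most $\big(\big||\xi|^2-d\big|+1\big)/L$. When $y\sim\varphi_{1+\sigma_j^2}$ and $c$ is drawn from the posterior, $\xi$ is standard Gaussian. Therefore $\|P\bar V\|_{\cN}^2\lesssim\alpha^2\Lambda d/L^2\lesssim\alpha\delta$.

\emph{The diagonal.} Lemma~\ref{lem:count} with $f(s)=s\one_{\{s<\delta\}}$, together with \eqref{eq:sum}, gives
\[
\sum_b\E\|V_b\|_{\cN}^2\le\sum_c\E\|u_c\|_{\cN}^2\lesssim\alpha\delta .
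\]

\emph{The off-diagonal terms.} Write $\int$ for $\sum_j\Delta_j\int\varphi_{1+\sigma_j^2}(y)\,dy$. For $c\ne c'$, Cauchy--Schwarz gives
\[
\ip{u_c}{u_{c'}}_{\cN}^2\le\Big(\int a_c|c-g|^2\Big)\Big(\int a_c|u_{c'}|^2\Big).
\]
Since $\E|u_{c'}(j,y)|^2\le\nu_{c'}d\sigma_j^2$, the second factor has mean at most $2d\Lambda\,\nu_c\nu_{c'}$ over $c'$, for each value of $c$. The first factor has mean at most $2d\Lambda\,\nu_c$. By independence, and because centering can only decrease these second moments,
\[
\E\ip{V_b}{V_{b'}}_{\cN}^2\le\sum_{c\in\mathcal C_b,\ c'\in\mathcal C_{b'}}\E\ip{u_c}{u_{c'}}_{\cN}^2\le2^{-L}(2d\Lambda)^2 .
\]
By \eqref{eq:small}, all off-diagonal terms together contribute $\mathcal O(e^{-\Lambda})=\mathcal O(\alpha\delta)$. This proves \eqref{eq:trap}.

\textbf{Step 5: The spurious modes are generated.} Let $p_S=\mu_S*\cN(0,\sigma_K^2I_d)$. The largest second moment among the $\mu_S$ has mean at most $2d$. Apply Theorem~\ref{thm:sample} to the data law $\mu_S$, using \eqref{eq:trap} and Lemma~\ref{lem:basic}(iii). This gives
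\[
\E\max_\theta\Hel^2(p_{S(\theta)},q_\theta)\lesssim\alpha\delta .
\]

Let $\mathcal A$ be the union of the balls of radius $\sigma_Kr$ around all codewords. By \eqref{eq:ball}, $p(\mathcal A)\le e^{-\Lambda}$. On the other hand, $p_S(\mathcal A)\ge\alpha|S|/(2P)$. Hence
\[
\Hel^2(p,p_S)\ge\tfrac12\Big(\sqrt{p_S(\mathcal A)}-\sqrt{p(\mathcal A)}\Big)^2
\ge\frac{\alpha|S|}{8P}-\frac{e^{-\Lambda}}2 .
\]
The triangle inequality for $\Hel$ and \eqref{eq:wrong} now give
\[
\E\,\Hel^2(p,q_{\hat\theta})\ge\frac{\alpha}{48}-\mathcal O(\alpha\delta)\gtrsim\alpha ,
\]
provided that $\delta_0$ is small. This expectation includes the codebooks and $\tau$. Some fixed choice of them therefore satisfies the same bound.\qed

\end{document}
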